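\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator*{\argmin}{argmin}

\title{Convergence of Convex Message Passing to a Fixed Point\\ Without an Energy Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several convex message passing algorithms for MAP inference, such as max-sum diffusion, are instances of coordinate descent on a maximum of affine functions.
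\citet{VW24} proved that, under a boundedness assumption, this method converges to a fixed point and halts within $\mathcal{O}(1/\varepsilon)$ iterations.
Their proof rests on an energy function, which sorts the values of the affine functions and weights them by powers of a carefully chosen base.
We give a simpler proof with no energy, no sorting and no weights.
It uses a single observation: if an update increases the part of the objective that belongs to a set of variables, then it decreases the part that belongs to a larger set.
The theorem follows by induction on the set.
\end{abstract}

\section{Introduction}

Maximum a posteriori (MAP) inference in graphical models is NP-hard, and one often settles for minimizing a convex upper bound on its optimal value.
Convex message passing algorithms do this by \mbox{(block-)}coordinate descent.
They include max-sum diffusion \citep{KK75,Werner07}, TRW-S \citep{Kolmogorov06} and max-marginal averaging \citep{Johnson07}.

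These algorithms are difficult to analyze because an update can move the iterate without improving the bound.
For a long time, the convergence results concerned only local consistency in the limit \citep{Kolmogorov06,SA11}.
\citet{Werner17} extended max-sum diffusion, together with a result of this kind, to arbitrary maxima of affine functions.
Convergence of the iterates themselves was established in that generality by \citet[Theorem~2.9]{VW24}.
They construct an energy, a geometrically weighted sum of the sorted values of the affine functions, and show that every update lowers it in proportion to the step length.
This takes a sorting permutation with suitably broken ties, the rearrangement inequality, and a geometric series whose ratio is tuned so that one decrease outweighs all the increases.
We know of no other proof.

Related ideas occur in other fields.
For consensus dynamics, \citet{HT13} used geometrically weighted sums of sorted values, and \citet{Chazelle11} bounded the total movement of the agents.
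In bottleneck congestion games, a cost that is raised by a player's move ends up no higher than the cost of that player, which leads to the lexicographic descent studied by \citet{HKM09}.
The same comparison appears in the proof of our Proposition~\ref{prop:step}.

\subsection{Contributions}

Our \emph{main contribution} (\S\ref{sec:convergence}) is a simpler proof of the full theorem of \citet{VW24}.
As they do, we compare the smallest and the largest slope, and we deduce all the claims from summability of the step lengths.
What we replace is the core of their argument, the construction and analysis of the energy (their Definition~2.6, Proposition~2.7 and Lemma~2.8).
We do not look for a decreasing quantity at all.
We let the parts of the objective go up and down, and show by induction that each of them travels only a finite distance.

As a \emph{by-product} (\S\ref{sec:constant}), we obtain an explicit constant in the bound $\mathcal{O}(1/\varepsilon)$.
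For $m$ affine functions of $n$ variables it is exponential in $\min\{m,n\}$, whereas the weights of the energy are exponential in~$m$.
In \S\ref{sec:MAP} we recover the applications to MAP inference.
Neither of these two parts is needed for the main proof.

\section{Minimizing Maximum of Affine Functions}
\label{sec:aff}

Let $A=[a_{ij}]\in\R^{m\times n}$ and $b\in\R^m$, and write $y_i(x)=(Ax+b)_i$.
The objective, and its part that depends on the variable~$x_j$, are
\[
f(x)=\max_{i\in[m]} y_i(x), \qquad g_j(x)=\max_{i:\,a_{ij}\neq0} y_i(x).
\]

\begin{assumption}\label{ass:signs}
Every column of $A$ has both a positive and a negative entry.
\end{assumption}

Let $c$ and $C$ be the smallest and the largest absolute value of a non-zero entry of~$A$.
The function $x_j\mapsto g_j(x)$ is convex and piecewise affine, and all its slopes have absolute value at least~$c$.
By Assumption~\ref{ass:signs} it has a unique minimizer, characterized by
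\begin{equation}
\max_{i:\,a_{ij}<0} y_i(x)=\max_{i:\,a_{ij}>0} y_i(x).
\label{eq:balance}
\end{equation}
An \emph{update} of $x_j$ moves this variable to the minimizer.
A \emph{fixed point} is a point at which \eqref{eq:balance} holds for every~$j$.
Algorithm~\ref{alg:cd} \citep{Werner17,VW24} performs the updates cyclically.

\begin{algorithm}[ht]
\caption{Coordinate descent on a maximum of affine functions}\label{alg:cd}
\begin{algorithmic}
\STATE {\bf Input:} $A$, $b$, starting point $x\in\R^n$, precision $\varepsilon\ge0$
\REPEAT
\STATE $\eta\gets0$
\FOR{$j\in[n]$}
\STATE $x_j^*\gets\argmin_{x_j\in\R} g_j(x)$;\quad $\eta\gets\max\{\eta,|x_j-x_j^*|\}$;\quad $x_j\gets x_j^*$
\ENDFOR
\UNTIL{$\eta<\varepsilon$}
\end{algorithmic}
\end{algorithm}

The \emph{iterates} $x^0,x^1,\dots$ are the points obtained after $0,1,\dots$ updates when $\varepsilon=0$.
A run with $\varepsilon>0$ follows an initial segment of this sequence.
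We denote by $d_t=\|x^t-x^{t-1}\|$ the length of the $t$th update, and by $\eta^s$ the value of $\eta$ at the end of the $s$th outer iteration.
An update of $x_j$ changes only the affine functions that occur in~$g_j$, and does not increase their maximum. Hence $f$ never increases, and
\begin{equation}
y_i(x^t)\le f(x^0) \qquad\text{for all $i$ and $t$.}
\label{eq:upper}
\end{equation}

A lower bound has to be assumed, since the values $y_i(x^t)$ can tend to $-\infty$ \citep[Example~4]{Werner17}.
\citet{VW24} assume that their energy
\begin{equation}
E(y)=\sum_{i\in[m]}(1+C/c)^i\sort(y)_i , \qquad y=Ax+b,
\label{eq:energy}
\end{equation}
with sorting in ascending order, is bounded on the iterates.
We quote \eqref{eq:energy} only in order to check that this hypothesis implies ours.

\subsection{Convergence Analysis}
\label{sec:convergence}

We extend the notation $g_j$ from single variables to sets of variables.

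\begin{definition}
For a non-empty set $J\subseteq[n]$, let $g_J=\max_{j\in J}g_j$.
\end{definition}

Thus $g_J$ is the maximum of the affine functions that depend on some variable in~$J$.
Unlike~$f$, it can increase, but only at the expense of a larger set.

\begin{example}
Let $f(x)=\max\{x_1,\,x_2,\,-x_1-x_2\}$.
The update of $x_1$ takes the point $(4,-2)$ to $(1,-2)$.
It raises $g_{\{2\}}$ from $-2$ to~$1$, and it lowers $g_{\{1,2\}}$ from $4$ to~$1$.
\end{example}

\begin{proposition}\label{prop:step}
Let Assumption~\ref{ass:signs} hold, and consider an update of $x_j$ of length~$d$.
\begin{enumerate}
\item[(a)] The value of $g_j$ decreases by at least $cd$.
\item[(b)] If $g_J$ increases, then $g_{J\cup\{j\}}$ decreases by at least $cd$. In particular, $j\notin J$.
\end{enumerate}
\end{proposition}

\begin{proof}
Claim~(a) holds because $x_j\mapsto g_j(x)$ descends at rate at least~$c$ all the way to its minimizer.
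For~(b), let the update take $x$ to~$x'$.
An affine function that attains the maximum $g_J(x')$ has increased, so it depends on~$x_j$.
Therefore $g_J(x')\le g_j(x')$, and (a) gives
\begin{equation}
g_{J\cup\{j\}}(x') = g_j(x') \le g_j(x)-cd \le g_{J\cup\{j\}}(x)-cd ,
\label{eq:chain}
\end{equation}
as claimed.
\end{proof}

This is all that the main theorem requires.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:signs} hold.
Suppose that the energy \eqref{eq:energy} is bounded on the iterates, or merely that $g_1,\dots,g_n$ are bounded from below on them.
Then $\ell=\sum_{t\ge1} d_t$ is finite.
For $\varepsilon>0$, Algorithm~\ref{alg:cd} halts after at most $1+\ell/\varepsilon=\mathcal{O}(1/\varepsilon)$ outer iterations.
For $\varepsilon=0$, we have $\eta^s\to0$, both $x^t$ and $Ax^t+b$ converge, and the limit of $x^t$ is a fixed point.
\end{theorem}

\begin{proof}
Each term of the sum \eqref{eq:energy} is bounded from above by~\eqref{eq:upper}.
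So if the sum is bounded, then each term is bounded from below, and hence so is each~$g_j$.
Under either hypothesis, $\Delta=f(x^0)-\inf_{j,t}g_j(x^t)$ is therefore finite.

Let $U_J\in[0,\infty]$ be the sum of all increases of the sequence $g_J(x^0),g_J(x^1),\dots$, and let $D_J\in[0,\infty]$ be the sum of all its decreases.
The sequence never gets more than $\Delta$ below its first term, so $D_J\le\Delta+U_J$.
An update of length $d$ increases $g_J$ by at most~$Cd$, so Proposition~\ref{prop:step}(b) bounds $U_J$ and yields
\begin{equation}
D_J \;\le\; \Delta+U_J \;\le\; \Delta+\frac Cc\sum_{j\notin J}D_{J\cup\{j\}} .
\label{eq:recursion}
\end{equation}
For $J=[n]$ the sum is empty.
By downward induction on~$|J|$, every $D_J$ is finite.
Proposition~\ref{prop:step}(a) now gives $c\ell\le\sum_j D_{\{j\}}<\infty$.

Since $\sum_s\eta^s\le\ell$, we have $\eta^s\to0$, and at most $\ell/\varepsilon$ outer iterations have $\eta^s\ge\varepsilon$.
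Since $\sum_t\|x^t-x^{t-1}\|=\ell$, the sequence $x^t$ converges, and with it $Ax^t+b$.
For each~$j$, equation~\eqref{eq:balance} holds after every update of~$x_j$, so by continuity it holds at the limit.
\end{proof}

\begin{remark}
The proof that $\ell<\infty$ does not use the order of the updates.
It uses the lower bound only to pass from $U_J<\infty$ to $D_J<\infty$, and this step can fail only if $g_J(x^t)\to-\infty$.
So without any boundedness hypothesis, either $\ell<\infty$ or $g_j(x^t)\to-\infty$ for some~$j$.
\end{remark}

\subsection{Explicit Constant}
\label{sec:constant}

The inequalities \eqref{eq:recursion} count the same decrease several times.
Grouping the sets by size avoids this and gives a closed-form bound, which also applies to finite runs.

\begin{proposition}\label{prop:constant}
Let Assumption~\ref{ass:signs} hold, and let the values $y_i(x^t)$ for $i\in[m]$ and $t\le T$ lie in an interval of length~$\Delta$. Then
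\[
\sum_{t=1}^T d_t\le\frac{\Delta}{C}\Bigl((1+C/c)^{\min\{m,n\}}-1\Bigr).
\]
\end{proposition}

\begin{proof}
Define $U_J$ and $D_J$ as before, counting only the first $T$ updates. Again $D_J\le\Delta+U_J$.
Put $\kappa=C/c$ and $D^{(r)}=\sum_{|J|=r}D_J$, so that $D^{(n+1)}=0$.
In a single update of~$x_j$, the sets $J$ for which $g_J$ increases do not contain~$j$, so the sets $J\cup\{j\}$ are distinct.
Proposition~\ref{prop:step}(b) thus gives $\sum_{|J|=r}U_J\le\kappa D^{(r+1)}$, and so $D^{(r)}\le\binom nr\Delta+\kappa D^{(r+1)}$.
By Proposition~\ref{prop:step}(a),
\[
c\sum_{t=1}^T d_t\le D^{(1)}\le\Delta\sum_{r=1}^n\binom nr\kappa^{r-1}=\frac{\Delta}{\kappa}\bigl((1+\kappa)^n-1\bigr).
\]
This is the bound with exponent~$n$.

For the exponent~$m$, use the functions $y_K=\max_{i\in K}y_i$ for non-empty $K\subseteq[m]$.
Let an update of $x_j$ of length $d$ take $x$ to~$x'$.
By~\eqref{eq:balance}, the maximum $g_j(x')$ is attained by affine functions with slopes of both signs. One of them, say~$y_p$, has decreased by at least~$cd$.
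If $y_K$ increases, then $y_K(x')\le g_j(x')=y_p(x')$ as before, so \eqref{eq:chain} holds with $y_p$ and $y_{K\cup\{p\}}$ in place of $g_j$ and $g_{J\cup\{j\}}$.
Both parts of Proposition~\ref{prop:step} thus carry over, and the count above applies to subsets of~$[m]$.
\end{proof}

\begin{remark}
The functions $y_K$ also show how the two proofs are related.
Grouping the non-empty sets $K$ by their last element in the sorted order gives
\[
\sum_K\kappa^{|K|}\,y_K=\sum_{i\in[m]}\kappa(1+\kappa)^{i-1}\sort(y)_i=\frac{\kappa}{1+\kappa}\,E(y).
\]
The energy is thus a combination of partial maxima whose weights make the decreases cover the increases within every single update.
The induction in \eqref{eq:recursion} makes it unnecessary to find such weights: it would work with any finite factor in place of~$C/c$.
\end{remark}

\section{MAP Inference}
\label{sec:MAP}

We finish by deriving the two applications given by \citet[Theorems~3.3 and~3.5]{VW24}, following their reductions.
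The variables are now messages~$\delta$, and $c=C=1$.
In both cases, each affine function belongs to a family of affine functions whose sum does not depend on~$\delta$.
All members of the family are bounded from above by~\eqref{eq:upper}, so they are also bounded from below, as Theorem~\ref{thm:main} requires.

\subsection{Max-Sum Diffusion}

Consider a graph with a finite label set~$L$, unary weights $\theta_{u,k}$ on its nodes and binary weights $\theta_{uv,kl}=\theta_{vu,lk}$ on its edges, where $k,l\in L$.
A labeling of the nodes selects one weight on each node and each edge, and MAP inference maximizes their sum.
With $N_u$ the set of neighbors of~$u$, the reparameterized weights are
\[
\theta^\delta_{u,k}=\theta_{u,k}-\sum_{v\in N_u}\delta_{uv,k},
\qquad
\theta^\delta_{uv,kl}=\theta_{uv,kl}+\delta_{uv,k}+\delta_{vu,l}.
\]
Max-sum diffusion cyclically adjusts each $\delta_{uv,k}$ so that $\theta^\delta_{u,k}=\max_l\theta^\delta_{uv,kl}$, with the stopping rule of Algorithm~\ref{alg:cd}.

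\begin{theorem}
Max-sum diffusion halts within $\mathcal{O}(1/\varepsilon)$ iterations if $\varepsilon>0$, and its messages converge to a fixed point if $\varepsilon=0$.
\end{theorem}

\begin{proof}
Take the reparameterized weights as the affine functions.
The message $\delta_{uv,k}$ has coefficient $-1$ in $\theta^\delta_{u,k}$, coefficient $+1$ in each $\theta^\delta_{uv,kl}$, and occurs nowhere else.
So Assumption~\ref{ass:signs} holds and the diffusion update solves~\eqref{eq:balance}.
Each weight is selected by some labeling, and the messages cancel in the sum of the weights that this labeling selects.
Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Max-marginal Averaging}

Let the problem of maximizing $\langle\theta,\mu\rangle$ over $\mu\in M\subseteq\{0,1\}^I$ be decomposed as $\theta=\sum_{s\in S}\theta_s$, with $I$ and $S$ finite.
For each $i\in I$, let $P_i$ be a set of ordered pairs of distinct subproblems that share the feature~$i$, and put
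\[
\theta^\delta_{s,i}=\theta_{s,i}+\sum_{t:\,(s,t)\in P_i}\delta_{st,i}-\sum_{t:\,(t,s)\in P_i}\delta_{ts,i}.
\]
The max-marginals are $F_i(\theta_s)=\max\{\langle\theta_s,\mu\rangle : \mu\in M,\ \mu_i=1\}$. For them to be defined, we assume that for each $i$ some $\mu\in M$ has $\mu_i=1$.
Max-marginal averaging cyclically adjusts each $\delta_{st,i}$ so that $F_i(\theta^\delta_s)=F_i(\theta^\delta_t)$, with the same stopping rule.

\begin{theorem}
Max-marginal averaging halts within $\mathcal{O}(1/\varepsilon)$ iterations if $\varepsilon>0$. If $\varepsilon=0$, its messages, and hence the vectors~$\theta^\delta_s$, converge to a fixed point.
\end{theorem}

\begin{proof}
Take the affine functions $\langle\theta^\delta_s,\mu\rangle$ indexed by $(s,\mu)\in S\times M$.
The message $\delta_{st,i}$ has coefficient $\mu_i$ in the function $(s,\mu)$, coefficient $-\mu_i$ in the function $(t,\mu)$, and occurs nowhere else.
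So Assumption~\ref{ass:signs} holds and the averaging update solves~\eqref{eq:balance}.
For each~$\mu$, the sum $\sum_s\langle\theta^\delta_s,\mu\rangle=\langle\theta,\mu\rangle$ is constant.
Theorem~\ref{thm:main} applies.
\end{proof}

Here $m=|S||M|$ is typically exponential in the size of the problem, so the weights in \eqref{eq:energy} are doubly exponential.
The factor in Proposition~\ref{prop:constant} is at most~$2^n$, where $n$ is the number of messages.

\section{Conclusion}

We reproved the convergence theorem of \citet{VW24} from the inequality \eqref{eq:chain} and an induction on sets of variables.
The induction starts from the familiar fact that coordinate descent does not increase the objective, and passes a weaker property, finite total decrease, down to each of its parts.
The resulting constant is still exponential, and our argument does not settle whether a polynomial one is possible for max-sum diffusion.

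\end{document}
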